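# ITERATED LOGARITHMIC SENSITIVITY OF THE INEXACT TRUST REGION METHOD FOR LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

We determine how the iterates of the trust region method with truncated LSQR (or conjugate gradient) steps depend on the initial point. Arithmetic is exact, and the inner iteration runs until it reaches the boundary or solves the linearized problem. Over all linear least squares problems with full column rank and initial error at most one, the largest effect of an initial perturbation $\varepsilon$ on the $k$-th iterate has the exact order $(\log\cdots\log 1/\varepsilon)^{-1/2}$, with $k$ logarithms. This holds whenever the iterated logarithm exceeds an absolute constant, and the constants do not depend on $k$. Hence $\log^*(1/\varepsilon)+O(1)$ iterations are necessary and sufficient, in the worst case, to raise the perturbation to a fixed small size. The upper bound extends to nonlinear problems under relative Lipschitz conditions, for runs which use the same radii.

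## 1. INTRODUCTION

Large least squares problems, in which $f(x)=\frac12\|b(x)\|^2$ is minimized, are commonly solved by applying an iterative solver to the Gauss–Newton model and interrupting it on the boundary of a trust region. Let $A(x)=-b'(x)$ have full column rank and put

$$B=A^{\mathrm T}A,\qquad e=B^{-1}A^{\mathrm T}b, \tag{1.1}$$

so that $e$ is the full Gauss–Newton step. In exact arithmetic, both LSQR and CGLS [12] generate the conjugate gradient iterates $d_0=0,d_1,\dots$ for the equation $Bd=Be$. The polygon through these points, called the path, ends at $e$. Its use as a trust region path goes back to Steihaug [14] and Toint [15], and for LSQR to Lukšan [11]. The norm increases along the path. We denote by $T(B,e,\Delta)$ its point with norm $\min(\Delta,\|e\|)$ and study the following process.

**Algorithm 1.1.**

*Data:* An initial point $x_0$ and positive radii $\Delta_1,\Delta_2,\dots$

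*Step 1:* Set $j:=1$.

*Step 2:* Evaluate $A$ and $b$ at $x_{j-1}$. Follow the path until it reaches the sphere $\|d\|=\Delta_j$ or ends. This gives $d=T(B,e,\Delta_j)$.

*Step 3:* Set $x_j:=x_{j-1}+d$, $j:=j+1$ and go to Step 2.

These are the accepted steps of the method in [11], with zero inner tolerance and a free initial radius. For a linear problem, it is no restriction to prescribe the radii. Every step is then accepted, an interior step lands on the solution $x^*$, and with the parameters of [11] each boundary step doubles the radius, up to a fixed cap.

Table 1 of [11] reports 654 iterations in total for the CGLS version and 468 for the LSQR version. On one problem the counts are 199 and 81. Since the two versions are mathematically identical, this raises the question of how quickly the method can amplify a very small perturbation.

Let $\Omega_k(\varepsilon)$ be the supremum of $\|x_k-\tilde x_k\|$ over all linear problems with full column rank, all radii, and all initial points in the unit ball around $x^*$ with $\|x_0-\tilde x_0\|\le\varepsilon$. Let $\log$ be the binary logarithm and $\log^{(k)}$ its $k$-fold iterate. We prove that

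$$\frac{c}{\sqrt{\log^{(k)}(1/\varepsilon)}}\le\Omega_k(\varepsilon)\le\frac{C}{\sqrt{\log^{(k)}(1/\varepsilon)}} \tag{1.2}$$

for all $k\ge1$, whenever $\log^{(k)}(1/\varepsilon)$ exceeds an absolute constant. Here and below, $c$ and $C$ are positive absolute constants which may change from line to line.

Thus every iteration can take a logarithm of the accuracy which is left. To guarantee a fixed small error in $x_k$, one needs a number of digits of $x_0$ which is a tower of exponentials of height $k+O(1)$. The lower bound is attained with doubling radii, on diagonal problems with $O(\log 1/\varepsilon)$ variables. If the trust region subproblems are solved exactly instead, $O(2^k)$ digits suffice (Remark 3.1).

Earlier work on sensitivity concerns a single run of the linear solver. Eicke, Louis and Plato [4] showed that conjugate gradient iterates with a fixed index can depend discontinuously on the data. Kuznetsov [9] bounded perturbations of Krylov bases in terms of a condition number of the basis. Greenbaum [6] interpreted a finite precision run as an exact run for a larger matrix. Gergelits and Strakoš [5] observed that computed iterates, although delayed, stay near the exact trajectory (see also [2]). Rebjock and Boumal [13] compared conjugate gradient runs on related problems to prove fast local convergence of trust region methods. I know of no published modulus of continuity for the truncated step which is independent of the dimension and the conditioning, and of no result on the accumulation of the loss over several iterations.

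Section 2 estimates one step. It treats the path as a Stieltjes string and makes quantitative the argument behind the ordering theorem of de Branges [1], [3]. The related qualitative fact is the continuous dependence of a string on its spectral data [8]. Section 3 gives the upper bound in (1.2). Section 4 contains the main construction, in which all $k$ losses occur on one linear problem.

The results are asymptotic worst case statements with large constants. The upper bound does not cover rounding errors inside the LSQR recurrences, and no claim is made about the particular runs in [11].

## 2. THE PATH OF A PERTURBED LINEAR PROBLEM

Let $r_i=B(e-d_i)$ be the nonzero residuals, which are mutually orthogonal. Put $m_i=\|r_i\|^{-2}$ and $s_i=(e-d_i)^{\mathrm T}B(e-d_i)$. The numbers $s_i$ decrease to zero, and the classical relations of [7] give $d_{i+1}-d_i=(s_i-s_{i+1})\sum_{j\le i}m_jr_j$. Therefore the path, and the remainder $y=e-d$, can be parametrized by $s\ge0$ as

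$$d(s)=\sum_j m_j(s_j-s)_+r_j,\qquad y(s)=\sum_j m_j\min(s_j,s)\,r_j. \tag{2.1}$$

In particular $\|d(s)\|\le\|e\|$, $\|y(s)\|\le\|e\|$ and

$$\|d(s)-d(s')\|^2\le\big|\,\|d(s)\|^2-\|d(s')\|^2\big|. \tag{2.2}$$

Convexity gives $y(s)^{\mathrm T}By(s)\le s$. Moreover $y(s)=R_s(B)e$, where the polynomials $R_s$ are defined recursively by

$$R_s(z)=1-z\sum_j m_j(s_j-s)_+R_{s_j}(z). \tag{2.3}$$

The degree of $R_s$ is the number of indices with $s_j>s$, and its leading coefficient has the sign $(-1)^{\deg R_s}$. We put $M(s)=\sum_{s_j>s}m_j$ and $H(z)=B(B-zI)^{-1}$.

**Lemma 2.1.** Fix $s\ge0$ and write $R=R_s$, $y=y(s)$, $d=d(s)$. Then $X(z)=H(z)(R(z)e-y)$ is a polynomial in $z$, $X(0)=d$, $sR'(0)=-y^{\mathrm T}d$, and

$$R(z)\big(s+zy^{\mathrm T}H(z)e\big)=s+zy^{\mathrm T}H(z)y. \tag{2.4}$$

The right hand side lies in $[0,s]$ for $z\le0$.

P r o o f. We have $X(z)=p(B)Be$ with $p(\lambda)=(R(z)-R(\lambda))/(\lambda-z)$. By (2.1), $y^{\mathrm T}R_{s_j}(B)Be=y^{\mathrm T}r_j=s$ whenever $s_j>s$. These polynomials $R_{s_j}$ equal one at zero and span the polynomials of degree less than $\deg R$. Hence

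$$y^{\mathrm T}X(z)=sp(0)=s(1-R(z))/z.$$

This gives (2.4) and, for $z\to0$, the formula for $R'(0)$. The last assertion follows from $0\le\rho\,y^{\mathrm T}H(-\rho)y\le y^{\mathrm T}By\le s$ for $\rho\ge0$. □

**Lemma 2.2.** If $\|e\|\le1$ and $M(s)\le1$, then $|R_s(z)|\le\exp(4\sqrt{|z|})$ for all complex $z$.

P r o o f. Let $\rho=|z|>0$. By (2.3), $|R_s(z)|\le R_s(-\rho)$. For $t\ge s$ put

$$F(t)=R_t(-\rho),\qquad G(t)=\rho\sum_{s_j>t}m_jF(s_j),\qquad w(t)=\frac{1+(t-s)^2}{\sqrt\rho},$$

and $E=F+wG$. Then $E=1$ for large $t$. Between the points $s_j$ we have $-E'=G-w'G\le E/w$. When $t$ decreases through $s_j$, the function $E$ is multiplied by at most $1+\rho w(s_j)m_j$. Therefore

$$\ln E(s)\le\int_s^\infty\frac{dt}{w(t)}+\rho\sum_{s_j>s}w(s_j)m_j=\sqrt\rho\,\Big(\frac\pi2+M(s)+\|d(s)\|^2\Big)\le4\sqrt\rho.\qquad\square$$

We need two facts about analytic functions. The first rests on the Carleman–Tsuji inequality [16, Theorem III.67 and its corollary], in the following form. Let $v\ge0$ be continuous for $|z|\le r_2$ and subharmonic inside, and let $4r_1<r_2$. Let $\theta^*(r)$ be the angular measure of $\{v>0\}$ on the circle $|z|=r$, with $\theta^*(r)=\infty$ if this set is the whole circle. Then

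$$\max_{|z|\le r_1}v\le C\exp\Big(-\pi\int_{2r_1}^{r_2/2}\frac{dr}{r\theta^*(r)}\Big)\max_{|z|\le r_2}v. \tag{2.5}$$

**Lemma 2.3.** Let $L\ge20$ and $C_1\ge1$. Let $\varphi_1,\varphi_2$ be analytic and bounded by $\exp(C_1L)$ for $|z|\le L^2/2$, and let $\min(|\varphi_1|,|\varphi_2|)\le C_1/L$ at the points of this disc with $|\operatorname{Im}z|\ge L$. Then one of the two functions is bounded by $C_2/L$ for $|z|\le2L$, where $C_2$ depends only on $C_1$.

P r o o f. Put $v_i=\ln^+(L|\varphi_i|/C_1)\le(C_1+1)L$. We may suppose that neither function vanishes identically for $|z|\le2L$. For $r\ge4L$, the sets $\{v_i>0\}$ overlap on the circle $|z|=r$ in angular measure at most $2\pi L/r\le\pi/2$.

If one of these sets is the whole circle, the other has $\theta^*\le\pi/2$. Otherwise $\theta_1^*+\theta_2^*\le2\pi(1+L/r)$. In both cases

$$\pi/\theta_1^*+\pi/\theta_2^*\ge2-2L/r.$$

Multiply the two inequalities (2.5) with $r_1=2L$, $r_2=L^2/2$. The product of the exponential factors is $O(L^{-2})$. Hence the product of the maxima of $v_1$ and $v_2$ over $|z|\le2L$ is bounded in terms of $C_1$, and so is the smaller maximum. □

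Let $\operatorname{dist}z$ denote the distance of $z$ from $[0,\infty)$.

**Lemma 2.4.** Let $h$ be analytic in the slit disc $S=\{|z|<2\}\setminus[0,2)$ with $h(-1)=1$, and let $\Phi$ be analytic for $|z|<2$. Suppose that, in $S$,

$$|h|\le C_1(\operatorname{dist}z)^{-2},\qquad|\Phi|\le C_1(\operatorname{dist}z)^{-2}(1+1/|h|).$$

Then $|\Phi'(0)|$ is bounded in terms of $C_1$.

P r o o f. With $w=\sqrt{-z/2}$, the function

$$\psi=\frac{1-w^2-w/\sqrt2}{1-w^2+w/\sqrt2}$$

maps $S$ conformally onto the unit disc, and $\psi(-1)=0$. Differentiation gives $|\psi'(z)|^2\le C/|z|$ in $S$, and $|\psi'(z)|\ge c$ for $|z|<1$.

The mean value inequality for $\ln|h\circ\psi^{-1}|$ gives, for area integrals,

$$\int_S\ln^+(1/|h|)\,|\psi'|^2\le\int_S\ln^+|h|\,|\psi'|^2.$$

The right hand side is bounded in terms of $C_1$. The same is therefore true of the integral of $\ln^+|\Phi|$ over $|z|<1$. This function is subharmonic, so $\Phi$ is bounded for $|z|\le1/2$. Cauchy's estimate completes the proof. □

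The next theorem allows two kinds of perturbation. The term $w$, which lies in the upper part of the spectrum, will be needed in Section 4.

**Theorem 2.1.** Let $L\ge1$ and $\eta=\exp(-5L)$. Let $B,\tilde B$ be symmetric positive definite, $\|e\|\le1$, $\|\tilde e\|\le1$, and

$$(1+\eta)^{-1}B\preceq\tilde B\preceq(1+\eta)B,\qquad\tilde e-e=v+w,\qquad\|v\|\le\eta,\qquad\|w\|\le1/L.$$

Suppose that $w$ is a combination of eigenvectors of $B$ with eigenvalues at least $2L^2\|Be\|$. Then, for every $\Delta>0$,

$$\|T(B,e,\Delta)-T(\tilde B,\tilde e,\Delta)\|\le CL^{-1/2}. \tag{2.6}$$

P r o o f. We may assume $L\ge20$. Tildes mark the quantities of the second problem. Choose $s$ so that $d=d(s)=T(B,e,\Delta)$, and put $\tilde d=\tilde d(s)$ with the same $s$. It suffices to prove

$$(\tilde d-d)^{\mathrm T}\tilde d=O(1/L),\qquad(d-\tilde d)^{\mathrm T}d=O(1/L). \tag{2.7}$$

Indeed, the sum and the difference of these relations bound $\|d-\tilde d\|^2$ and $\|\tilde d\|^2-\|d\|^2$. Since $\|T(\tilde B,\tilde e,\Delta)\|=\|d\|+O(1/L)$, inequality (2.2) for the second path then gives (2.6).

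If $\Delta\ge\|e\|$, we take $s=0$ and (2.7) is clear. Otherwise $0<s<s_0$. Multiplying both matrices by $\Gamma>0$ preserves the paths and the assumptions, multiplies $s$ by $\Gamma$, and divides $M$ and $\tilde M$ by $\Gamma^2$. We may thus assume $\max(M(s),\tilde M(s))=1$. Then $s\le1$ by (2.1), and $\|Be\|\ge1$ because $m_0\le1$. By Lemma 2.2, $R$ and $\tilde R$ are bounded by $\exp(4L)$ for $|z|\le L^2$.

*(a) Two analytic functions.* Put $\kappa=|z|/\operatorname{dist}z$. Then $\|H\|\le2\kappa$ and $\|B^{1/2}(B-zI)^{-1}\|^2\le2\kappa^2/|z|$, and likewise for $\tilde B$. Since $\|\tilde B^{-1/2}(B-\tilde B)B^{-1/2}\|\le2\eta$, the resolvent identity gives

$$\|\tilde H(z)-H(z)\|\le4\eta\kappa^2. \tag{2.8}$$

Define

$$a=s+zy^{\mathrm T}Hy,\qquad\tilde a=s+z\tilde y^{\mathrm T}\tilde H\tilde y,\qquad q=s+zy^{\mathrm T}H\tilde y,$$

$$h=\tilde R\,(s+zy^{\mathrm T}He),\qquad\tilde h=R\,(s+z\tilde y^{\mathrm T}\tilde H\tilde e).$$

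By (2.4),

$$h\tilde h=a\tilde a. \tag{2.9}$$

Substituting $RHe=Hy+X$ and $\tilde R\tilde H\tilde e=\tilde H\tilde y+\tilde X$, and using (2.8), we obtain for $|z|\le L^2$

$$h=q+z\varphi+O(|z|\kappa^2\exp(-L)),\qquad\tilde h=q+z\tilde\varphi+O(|z|\kappa^2\exp(-L)), \tag{2.10}$$

where

$$\varphi=s\frac{\tilde R-1}{z}+y^{\mathrm T}(\tilde X-\tilde RHw),\qquad\tilde\varphi=s\frac{R-1}{z}+\tilde y^{\mathrm T}(X+RHw).$$

The vector $Hw$ is analytic with norm at most $2/L$ for $|z|\le L^2$. On the circle $|z|=L^2$ we have $\|X\|\le4\kappa\exp(4L)$ and $|z-L^2|\kappa\le2L^2$. The maximum principle for $(z-L^2)X$ gives $\|X\|\le C\exp(4L)$ for $|z|\le L^2/2$. The same holds for $\tilde X$. Thus $\varphi$ and $\tilde\varphi$ are analytic and bounded by $C\exp(4L)$ in the smaller disc.

By Lemma 2.1,

$$\varphi(0)=(y-\tilde y)^{\mathrm T}\tilde d+O(1/L),\qquad\tilde\varphi(0)=(\tilde y-y)^{\mathrm T}d+O(1/L).$$

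As $y-\tilde y=\tilde d-d+O(1/L)$, it remains to show that both $\varphi(0)$ and $\tilde\varphi(0)$ are $O(1/L)$.

*(b) One function is small.* We have $\|z(B-zI)^{-1}\|\le\kappa$, $y^{\mathrm T}By\le1$ and $\tilde y^{\mathrm T}\tilde B\tilde y\le1$. Hence $a$, $\tilde a$ and $q$ are $O(\kappa)$. By (2.9), $\min(|h|,|\tilde h|)\le C\kappa$.

If $|\operatorname{Im}z|\ge L$ and $|z|\le L^2/2$, then $\kappa\le|z|/L\le L$, so that (2.10) gives $\min(|\varphi|,|\tilde\varphi|)\le C/L$. By Lemma 2.3, one of the two functions is $O(1/L)$ for $|z|\le2L$. Suppose that it is $\varphi$. In the other case, interchange $h,\varphi$ with $\tilde h,\tilde\varphi$ below.

*(c) The other function is small at zero.* For $\rho>0$ put $\alpha(\rho)=a(-\rho)+\tilde a(-\rho)$. Since $(y-\tilde y)^{\mathrm T}H(-\rho)(y-\tilde y)\ge0$, (2.8) implies

$$2q(-\rho)\ge\alpha(\rho)-4\eta\rho. \tag{2.11}$$

We next use the identity $zH(z)+\rho H(-\rho)=(z+\rho)H(z)H(-\rho)$. For $z=-2\rho$ it gives

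$$a(-\rho)\ge a(-\rho)-a(-2\rho)\ge\tfrac12\rho\|H(-\rho)y\|^2,$$

and similarly for $\tilde a$. For $|z|\le2\rho$ we have $\|H(z)H(-\rho)^{-1}\|\le5\rho/\operatorname{dist}z$. The same identity and (2.8) then give

$$|a(z)|+|\tilde a(z)|+|q(z)-q(-\rho)|\le C(\alpha(\rho)+\eta\rho)\,\frac{\rho}{\operatorname{dist}z}. \tag{2.12}$$

Let $C_3>2$ be a large absolute constant. Since $\alpha(0)=2s>0$ and $\alpha(L)\le2$, there is $\rho\in(0,L)$ with $\alpha:=\alpha(\rho)=C_3\rho/L$. For $C_3$ large enough, (2.10) and (2.11) give $h(-\rho)\ge\alpha/4$.

Put $\Phi(z)=q(-\rho)+z\tilde\varphi(z)$. From (2.9), (2.10) and (2.12) we get, for $|z|<2\rho$,

$$|h(z)|\le Ch(-\rho)\Big(\frac{\rho}{\operatorname{dist}z}\Big)^2,\qquad|\Phi(z)|\le C\alpha\Big(\frac{\rho}{\operatorname{dist}z}\Big)^2\Big(1+\frac{h(-\rho)}{|h(z)|}\Big).$$

Lemma 2.4, applied to $h(\rho z)/h(-\rho)$ and $\Phi(\rho z)/\alpha$, yields $|\tilde\varphi(0)|\le C\alpha/\rho\le C/L$. □

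## 3. UPPER BOUND FOR NONLINEAR LEAST SQUARES

Let $B(x)$ and $e(x)$ be given by (1.1). We assume that there are $r>0$ and $K\ge1$ such that, for all $x,\tilde x$ in a set $D$,

$$\|e(x)\|\le r,\qquad\|e(x)-e(\tilde x)\|\le K\|x-\tilde x\|,\qquad B(\tilde x)\preceq\big(1+K\|x-\tilde x\|/r\big)B(x). \tag{3.1}$$

These conditions do not restrict the condition number. A linear problem has $e(x)=x^*-x$ and satisfies them with $K=1$ in the ball of radius $r$ around $x^*$. By (2.1), its iterates do not leave this ball.

**Theorem 3.1.** Let (3.1) hold. Consider two runs of Algorithm 1.1 which use the same radii and stay in $D$, with $\|x_0-\tilde x_0\|\le\varepsilon r$. If $k\ge1$ and $\log^{(k)}(1/\varepsilon)$ exceeds a constant depending only on $K$, then

$$\|x_k-\tilde x_k\|\le Cr\big(\log^{(k)}(1/\varepsilon)\big)^{-1/2}.$$

P r o o f. Rescale so that $r=1$. Suppose that $\|x_j-\tilde x_j\|\le\delta\le\min(K^{-2},\exp(-10))$. Theorem 2.1 with $\eta=\sqrt\delta$ and $w=0$ gives

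$$\|x_{j+1}-\tilde x_{j+1}\|\le C_0(\log1/\delta)^{-1/2} \tag{3.2}$$

with an absolute constant $C_0$.

Put $\Lambda_j=\log^{(j)}(1/\varepsilon)$, so that $\Lambda_j\ge\Lambda_k$ for $j\le k$. We show that $\|x_j-\tilde x_j\|\le2C_0\Lambda_j^{-1/2}$. For $j=1$ this follows from (3.2). If it holds for some $j<k$, we may take $\delta=\Lambda_j^{-1/4}$ in (3.2), which gives it for $j+1$. □

**Remark 3.1.** The exact trust region step is the point with norm $\min(\Delta,\|e\|)$ on the curve $H(-\lambda)e$, $\lambda\ge0$. The coordinates of this curve in an eigenbasis are monotone in modulus and have fixed signs, so it satisfies (2.2). By (2.8), a perturbation as in Theorem 2.1 with $w=0$ moves the curve by at most $5\eta$, and hence moves the step by $O(\sqrt\eta)$. With exact steps, the analogue of $\Omega_k(\varepsilon)$ is therefore at most $C\varepsilon^{1/2^k}$.

## 4. WORST CASE PROBLEMS

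In this section $B$ is diagonal with distinct positive entries, $A=B^{1/2}$, and coordinates are indexed by eigenvalues. An iteration replaces the error $e=x^*-x$ by the remainder $R(B)e$. We now write $R_{[i]}$ for the polynomial of the $i$-th vertex. It minimizes $\|AR(B)e\|$ among polynomials of degree at most $i$ with $R(0)=1$. Equivalently,

$$\sum_\lambda\lambda^2e_\lambda^2R_{[i]}(\lambda)p(\lambda)=0\qquad\text{if }\deg p<i. \tag{4.1}$$

The construction works as follows. An exponentially small coordinate decides whether $R$ has a root near the corresponding eigenvalue. The radius is fixed, so this extra root displaces another root by a polynomially small amount. We place a second small coordinate at the undisplaced root. It is almost annihilated in one run and survives in the other, and so it controls the next iteration.

For a finite set $U$ of positive numbers put

$$\Pi_U(\lambda)=\prod_{\nu\in U}(1-\lambda/\nu),\qquad\ell_\lambda^U=1/\Pi_{U\setminus\{\lambda\}}(\lambda)\quad(\lambda\in U).$$

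The Lagrange polynomials of $U$ are $\ell^U_\lambda\Pi_{U\setminus\{\lambda\}}$. For $U_n=\{1,4,\dots,n^2\}$, direct computation gives

$$|\ell^{U_n}_{i^2}|=\frac{2(n!)^2}{(n-i)!\,(n+i)!},\qquad\max\big(4^{-n},(1-i/n)^i\big)\le|\ell^{U_n}_{i^2}|\le2(1+i/n)^{-i}, \tag{4.2}$$

and $n^n\le|\Pi_{U_n}(n^4)|\le n^{4n}$ for $n\ge2$.

We call a number $\xi$ *on* for the pair $(\tau,n)$ if $|\xi|\ge\tau$, and *off* if $|\xi|\le2^{-n/2}\tau$.

**Lemma 4.1.** Let $n$ be sufficiently large and put

$$\mu=n^{-12},\qquad\tau=1/|\Pi_{U_n}(n^4)|,\qquad P(\lambda)=\Pi_{U_n}(\lambda)(1-\lambda/\mu).$$

Let the spectrum consist of $n^4$, $U_n$, $\mu$ and points of $(0,\mu/16]$. Let $\bar e=u+g$ with $\|\bar e\|^2\le1/2$. Here $u$ is supported on $U_n$, where its coordinates are at least $2n^{-2}$, and $g$ is supported in $(0,\mu]$. Suppose that

$$|g_\mu|\le n^{-2},\qquad\|Bg\|\ge2\mu/n,\qquad\Delta^2=\|u\|^2+\|g-P(B)g\|^2.$$

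Let $\|e-\bar e\|\le2^{-n}$, and let $e_{n^4}$ be on or off for $(\tau,n)$. Then the remainder $R(B)e$ of the step with radius $\Delta$ satisfies $\|R(B)e-P(B)g\|\le1/(2n)$, and

$$|R(\mu)|\le2n^{-17}\ \text{ in the off case},\qquad R(\mu)\ge n^{-16}/3\ \text{ in the on case}.$$

P r o o f. Put $U=U_n$, $\chi=0$ in the off case, and $U=U_n\cup\{n^4\}$, $\chi=n^{-4}$ in the on case. In both cases $|\ell^U_\lambda/e_\lambda|\le4n^2$ for $\lambda\in U$. In the off case we also have $|\Pi_U(n^4)e_{n^4}|\le2^{-n/2}$, which makes the contributions of $n^4$ below exponentially small.

For $|t|\le1/\mu$ let $P_t(\lambda)=\Pi_U(\lambda)(1-\lambda/\mu+t\lambda)$. Let $R^t$ be the polynomial on the line through $R_{[|U|]}$ and $R_{[|U|+1]}$ for which $\deg(R^t-P_t)\le|U|$. It satisfies (4.1) for $\deg p<|U|$. Since $R^t-P_t$ vanishes at zero, it follows that

$$\|AR^t(B)e\|\le\|AP_t(B)e\|\le2\sqrt\mu.$$

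Take $p=\Pi_{U\setminus\{\lambda\}}$ in (4.1) and apply the Cauchy–Schwarz inequality to the terms outside $U$. This gives

$$\lambda^2e_\lambda^2|R^t(\lambda)|\le4\mu^2|\ell^U_\lambda|\qquad(\lambda\in U).$$

Interpolation on $U\cup\{0\}$ gives

$$R^t(\nu)-P_t(\nu)=\nu\sum_{\lambda\in U}\ell^U_\lambda\,\Pi_{U\setminus\{\lambda\}}(\nu)R^t(\lambda)/\lambda.$$

By the last two relations, the part of $R^t(B)e$ on the eigenvalues $\lambda\ge1$ has norm $O(n^2\mu^2)$, and

$$|R^t-P_t|\le Cn^4\mu^3\le\mu^2\quad\text{on }[0,\mu]. \tag{4.3}$$

We check that all the polynomials $R^t$ belong to the path. Consider $\sum\lambda^2e_\lambda^2R^t(\lambda)\Pi_U(\lambda)$. The eigenvalues in $(0,\mu/16]$ contribute at least $\mu^2/n^2$, the eigenvalue $\mu$ contributes $O(\mu^2/n^4)$, and the rest is exponentially small. The sum is thus positive for $|t|\le1/\mu$, whereas it vanishes for $R_{[|U|+1]}$.

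The vertex $R_{[|U|]}$ has the parameter $t=1/\mu$. By the sign of its leading coefficient, the next vertex has a smaller parameter, which must then be less than $-1/\mu$. So every $R^t$ lies between these two vertices.

It remains to locate the boundary point. For $|t|\le1$ and $0<\lambda\le\mu$,

$$P-P_t=\lambda\,\Pi_{U_n}(\lambda)\big[\chi(1-\lambda/\mu)-t(1-\chi\lambda)\big],\qquad2-P-P_t=\frac{2\lambda}\mu(1+O(\mu)).$$

Consequently

$$\|e-R^t(B)e\|^2-\Delta^2=\sum_{\lambda\le\mu}w_\lambda\big[\chi(1-\lambda/\mu)-t(1-\chi\lambda)\big]+O(\mu n^{-10}), \tag{4.4}$$

where $w_\lambda=2\lambda^2g_\lambda^2(1+O(\mu))/\mu$. These weights have sum at least $\mu n^{-2}$, and the weighted mean of $1-\lambda/\mu$ lies in $[0.9,1]$.

Hence (4.4) vanishes for some $|t|\le n^{-5}$ in the off case, and for some $t\in[\chi/2,2\chi]$ in the on case. Since $P_t(\mu)=\Pi_U(\mu)t\mu$, all the assertions follow from (4.3) and the bound preceding it. □

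Lemma 4.1 will govern all iterations except the last two. To obtain the exact power in (1.2), these two must switch many coordinates at once. We use a perturbed form of the known formula for the last segment of the path (compare [10]).

**Lemma 4.2.** Let $e_\lambda\ne0$ on a set $Z$ of eigenvalues. Put $\zeta_\lambda=\ell^Z_\lambda/(\sqrt\lambda\,e_\lambda)$ on $Z$, $\zeta_\lambda=0$ elsewhere, and

$$\gamma^2=\sum_{\nu\notin Z}\nu e_\nu^2\,\Pi_Z(\nu)^2\Big(1+\max_{\lambda\in Z}\frac{\nu}{|\lambda-\nu|}\Big)^2.$$

The segment of the path from vertex $|Z|$ back to vertex $|Z|-1$, parametrized affinely by $0\le t\le\|\zeta\|^{-2}$, satisfies $\|\beta-t\zeta\|\le\gamma$, where $\beta=AR(B)e$. On this segment

$$R(\nu)=\Pi_Z(\nu)\Big(1+\sum_{\lambda\in Z}\frac{\zeta_\lambda\beta_\lambda\,\nu}{\lambda-\nu}\Big). \tag{4.5}$$

P r o o f. Formula (4.5) is interpolation on $Z\cup\{0\}$. It parametrizes all polynomials of degree at most $|Z|$ with $R(0)=1$ by the restriction $\beta|_Z$. The degree is smaller than $|Z|$ exactly when $\zeta^{\mathrm T}\beta=1$.

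At vertex $|Z|$, comparison with $\Pi_Z$ gives $\|\beta\|\le\gamma$. At the preceding vertex, comparison with the polynomial having $\beta|_Z=\zeta/\|\zeta\|^2$ gives $\|\beta\|^2\le\|\zeta\|^{-2}+\gamma^2$. Since $\zeta^{\mathrm T}\beta=1$, this means $\|\beta-\zeta/\|\zeta\|^2\|\le\gamma$. Now take convex combinations. □

We define the data of the last two iterations. Fix a sufficiently small absolute constant $\vartheta>0$, and then let the integer $N$ be sufficiently large. The symbol $o(1)$ refers to $N\to\infty$. Constants may depend on $\vartheta$, except those in $O(\vartheta)$ and $O(\vartheta^2)$. Put

$$n=60\lfloor\log N\rfloor,\qquad p=\lceil\sqrt n\,\rceil,\qquad\sigma_0=\vartheta,\qquad\sigma_i=i\quad(1\le i\le n),$$

$$W=\{\sigma_0^2,\dots,\sigma_n^2\},\qquad U=\{Ni^2:1\le i\le N\}.$$

Coordinates on $W$ are indexed by $i=0,\dots,n$. By (4.2), the numbers $\ell_i=\ell^W_{\sigma_i^2}$ satisfy

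$$\ell_0=1+O(\vartheta^2),\qquad|\ell_p|\ge c/n,\qquad5^{-n}\le|\ell_i|\le4\vartheta^2i^{-2}(1+i/n)^{-i}\quad(i\ge1). \tag{4.6}$$

Let $v_0=1$, $v_p=\ell_p/\vartheta$, and $v_i=\vartheta/i$ for the other indices. Put

$$v_i^*=\ell_i/v_i,\qquad V_i=\vartheta v_i/\sigma_i,\qquad\bar e_i=\frac{\vartheta v_i^*}{2\sigma_i\Pi_U(\sigma_i^2)},$$

and denote the last vector by $\bar e_W$. Then $\|v\|^2=1+O(\vartheta^2)$. Both $V$ and $2\bar e_W$ differ from the coordinate vector with index $0$ by $O(\vartheta^2)$.

For $\chi\in\{0,N^{-5}\}$ let $V^\chi_i=V_i/(1-\chi\sigma_i^2)$. The function $\alpha\mapsto\|\bar e_W-\alpha V^\chi\|^2$ has derivative at most $-1/20$ on $[0.4,0.47]$. It therefore takes the value $\|\bar e_W-\frac7{16}V\|^2$ at a unique point $\alpha_\chi=\frac7{16}+O(n^2\chi)$ of this interval. Define

$$D_\chi(\nu)=1+2\alpha_\chi\sum_{i=0}^n\frac{v_i^2\,\nu}{(1-\chi\sigma_i^2)^2(\sigma_i^2-\nu)}.$$

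The function $D_0$ has a zero between any two consecutive points of $W$. Let $r=\lfloor n/600\rfloor$ and choose a zero $\theta\in(i^2,(i+1)^2)$ for each $i=n-300j$, $1\le j\le r$. In the equation $D_0(\theta)=0$, the term of the nearest point of $W$ gives $v_i^2/|\sigma_i^2-\theta|\le C$. So the distance of $\theta$ from $W$ is at least $n^{-3}$.

For $\chi=N^{-5}$, expansion in $\chi$ and the equation $D_0(\theta)=0$ give

$$\frac{D_\chi(\theta)}{2\alpha_\chi}=\frac1{2\alpha_\chi}-\frac87-2\chi\theta\Big(\frac87-\|v\|^2\Big)+O(n^C\chi^2).$$

The chosen zeros are more than $n$ apart, so at most one of them has $|D_\chi(\theta)|<\chi$. Discard it and call the remaining set $\Theta$. Thus

$$D_0(\theta)=0,\qquad|D_{N^{-5}}(\theta)|\ge N^{-5}\qquad(\theta\in\Theta). \tag{4.7}$$

**Lemma 4.3.** For $\theta\in\Theta$ and $1\le i\le n$,

$$N^{17}\le|\Pi_W(\theta)|\le n^{3n},\qquad|\Pi_{\Theta\setminus\{\theta\}}(\theta)|\ge N^{-1/2},\qquad|\Pi_\Theta(i^2)|\ge(1+i/n)^{-i}.$$

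Moreover $\Pi_\Theta(\vartheta^2)=1+o(1)$ and $1/2\le\Pi_\Theta(p^2)\le1-c$.

P r o o f. Let $\sigma=\sqrt\theta\in(i,i+1)$. Factoring $j^2-\theta=(j-\sigma)(j+\sigma)$ and using $i\ge n/2$, we get

$$|\Pi_W(\theta)|\ge(\sigma-i)(i+1-\sigma)\frac{(n+i)!\,(n-i)!}{i(n-i)(n!)^2}\ge n^{-C}(3/2)^{n/2}\ge N^{17}.$$

The upper bound is immediate.

Now let $0<\sigma\le n$ be arbitrary. We have $|1-\sigma^2/\theta|\ge|\sigma-\sqrt\theta|/n$, and the numbers $\sqrt\theta$ are at least $299$ apart. After the one nearest to $\sigma$ is omitted, the $j$-th nearest of the others has distance at least $149j$ from $\sigma$. The product of the remaining factors is therefore at least

$$r!\,(149/n)^r\ge16^{-r}\ge N^{-0.4}.$$

This proves the second estimate. It also gives $|\Pi_\Theta(i^2)|\ge N^{-1/2}$, which proves the third estimate for $i\ge n/4$. For $i<n/4$ we use $\theta\ge n^2/4$ to obtain

$$\Pi_\Theta(i^2)\ge\exp(-8ri^2/n^2)\ge\exp(-i^2/(2n))\ge(1+i/n)^{-i}.$$

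In particular $\Pi_\Theta(p^2)\ge1/2$. Finally $\Pi_\Theta(p^2)\le(1-1/n)^{r-1}\le1-c$ and $1-\Pi_\Theta(\vartheta^2)=O(1/n)$. □

**Lemma 4.4.** Let $e,\tilde e$ be supported on $W\cup\Theta$ and lie within $1/N$ of $\frac7{16}V$. Suppose that

$$|e_\theta\Pi_W(\theta)|\le1/N,\qquad|\tilde e_\theta\Pi_W(\theta)|\ge N/3\qquad(\theta\in\Theta).$$

Then the remainders of the two steps with radius $1/4$ have norm at least $1/8$ and differ by at least $cn^{-1/2}$.

P r o o f. Since $|V_i|\ge cn^{-2}$, the coordinates of both vectors on $W$ equal $(1+o(1))\frac7{16}V_i$.

Apply Lemma 4.2 to $e$ with $Z=W$. Then $\gamma\le n^C/N$ and $\frac7{16}\vartheta\zeta_i=(1+o(1))v_i^*$.

Apply it to $\tilde e$ with $Z=W\cup\Theta$. Then $\gamma=0$ and $\frac7{16}\vartheta\tilde\zeta_i=(1+o(1))v_i^*/\Pi_\Theta(\sigma_i^2)$. Lemma 4.3 gives $|\tilde\zeta_\theta|\le3N^{-1/2}$.

By (4.6) and Lemma 4.3, in both cases the scaled vector has coordinate $1+O(\vartheta^2)$ at index $0$, and its other coordinates have total norm $O(\vartheta)$. Along the segment, the coordinate $0$ of the remainder thus runs from $o(1)$ to $\frac7{16}+O(\vartheta^2)$, while the other coordinates have total norm $O(\vartheta^2)$.

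Both steps therefore end on these segments, and their remainders satisfy $y_0,\tilde y_0=\frac3{16}+O(\vartheta^2)$. Since $v_p^*=\vartheta$,

$$\frac{y_p}{y_0}=(1+o(1))\frac{\vartheta^2}{p\,\ell_0},\qquad\frac{\tilde y_p}{\tilde y_0}=(1+o(1))\frac{\vartheta^2}{p\,\ell_0\,\Pi_\Theta(p^2)}.$$

These ratios differ by at least $c/p$. Hence $\|y-\tilde y\|\ge c/p$. □

Extend $\bar e_W$ to a vector $\bar e$ on the spectrum $W\cup\Theta\cup U\cup\{N^5\}$ as follows. Put $\bar e_\theta=N^6/\Pi_W(\theta)^2$ on $\Theta$ and $\bar e_{N^5}=0$. On $U$ take equal positive coordinates with

$$\|\bar e_U\|^2+\|\bar e_W-\tfrac7{16}V\|^2=1/64. \tag{4.8}$$

Then $\|\bar e_U\|\ge1/16$ and $\|\bar e\|^2\le0.3$. The number $\bar\tau=N^{10}/|\Pi_{W\cup U}(N^5)|$ lies between $N^{-5N}$ and $N^{-N/2}$.

**Lemma 4.5.** On this spectrum let $\|e-\bar e\|\le2^{-N}$, and let $e_{N^5}$ be on or off for $(\bar\tau,N)$. Then the remainder $y$ of the step with radius $1/8$ satisfies $\|y-\frac7{16}V\|\le N^{-2}$. For every $\theta\in\Theta$, the number $|y_\theta\Pi_W(\theta)|$ is at most $N^{-2}$ in the off case and at least $N/2$ in the on case.

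P r o o f. Put $Z=W\cup U$, $\chi=0$ in the off case, and $Z=W\cup U\cup\{N^5\}$, $\chi=N^{-5}$ in the on case. All nonzero coordinates of $\bar e$ exceed $n^{-Cn}$ in modulus. The corresponding coordinates of $e$ thus agree with them to relative accuracy $2^{-N/2}$. By Lemma 4.3, the quantity $\gamma$ of Lemma 4.2 is at most $n^CN^{-11}\le N^{-10}$.

On $U$ we have $|\ell^Z_\lambda|\le4(N/n^2-1)^{-n}$, so that $|\zeta_\lambda|\le N^{-20}$. In the on case, $|\zeta_{N^5}|\le N^{-10}$ by the choice of $\bar\tau$. Hence $\zeta$ differs by $O(N^{-10})$ from the vector on $W$ with coordinates

$$\frac{2v_i}{\vartheta(1-\chi\sigma_i^2)}.$$

With $\alpha=2t/\vartheta^2$, the segment of Lemma 4.2 contains the remainders $\alpha V^\chi+O(N^{-10})$ for $0\le\alpha\le0.47$. The corresponding squared step length is

$$\|\bar e_U\|^2+\|\bar e_W-\alpha V^\chi\|^2+O(N^{-10}).$$

By (4.8), the step ends at $\alpha=\alpha_\chi+O(N^{-10})$. This proves the first assertion. Formula (4.5) now gives

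$$R(\theta)=(1+o(1))\,\Pi_W(\theta)\big(D_\chi(\theta)+O(N^{-9})\big).$$

Therefore $y_\theta\Pi_W(\theta)=(1+o(1))N^6(D_\chi(\theta)+O(N^{-9}))$, and (4.7) completes the proof. □

**Theorem 4.1.** Let $k\ge1$, and let $\log^{(k)}(1/\varepsilon)$ exceed a sufficiently large absolute constant. There is a linear problem with a diagonal matrix $A$, of order at most $C\log(1/\varepsilon)$ and condition number at most $(\log1/\varepsilon)^9$, with the following property. For two initial points in the unit ball around $x^*$ with $\|x_0-\tilde x_0\|\le\varepsilon$, Algorithm 1.1 with the radii $\Delta_j=2^{j-k-2}$ takes $k$ boundary steps, and

$$\|x_k-\tilde x_k\|\ge c\big(\log^{(k)}(1/\varepsilon)\big)^{-1/2}.$$

P r o o f. Put $n_j=\lfloor\log^{(j)}(1/\varepsilon)\rfloor$ for $0\le j\le k$. Then

$$2^{n_{j+1}}\le n_j<2^{n_{j+1}+1},\qquad n_j\Delta_j\ge n_k/4.$$

All the estimates below hold when $n_k$ is large enough, independently of $k$. We use the preceding data with $N=n_{k-1}$, so that $n=60n_k$.

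For $k=1$ take the initial error $e=\frac7{16}V$, and obtain $\tilde e$ by adding the coordinates $N/\Pi_W(\theta)$ on $\Theta$. Lemmas 4.3 and 4.4 give the result. From now on let $k\ge2$.

*(a) Construction.* For $j=k-2,\dots,0$ we define eigenvalues $\mu_j$, thresholds $\tau_j$ and reference vectors $\bar e^{\,j}$. The vector $\bar e^{\,j}$ will be supported in $(0,\mu_j/n_{j+1}^2]$, and

$$\|\bar e^{\,j}\|^2\le\tfrac12,\qquad\|B\bar e^{\,j}\|\ge\mu_jn_{j+1}^{-5},\qquad n_{j+1}^{-5n_{j+1}}\le\tau_j\le n_{j+1}^{-n_{j+1}/2}. \tag{4.9}$$

Start with $\mu_{k-2}=N^5$, $\tau_{k-2}=\bar\tau$ and $\bar e^{\,k-2}=\bar e$.

Given these objects for some $j\ge1$, add to the spectrum the block $Z_j=n_j^{12}\mu_jU_{n_j}$ and the eigenvalue $\mu_{j-1}=n_j^{16}\mu_j$. Put

$$\tau_{j-1}=1/|\Pi_{Z_j}(\mu_{j-1})|,\qquad P_j(\lambda)=\Pi_{Z_j}(\lambda)(1-\lambda/\mu_j).$$

Define $g$ by

$$g_\lambda=\bar e^{\,j}_\lambda/P_j(\lambda)\quad(\lambda<\mu_j),\qquad g_{\mu_j}=6n_j^{16}\tau_j,$$

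and zero elsewhere. Then $P_j(B)g=\bar e^{\,j}$. By (4.9), $g_{\mu_j}\le n_j^{-2}$ and $\|Bg\|\ge2\mu_j/n_j$.

Since $0\le1-P_j(\lambda)\le2\lambda/\mu_j$ on $[0,\mu_j]$, we have $\|g-P_j(B)g\|\le Cn_{j+1}^{-2}\le\Delta_j/2$. We can thus choose $u$, with equal positive coordinates on $Z_j$, such that

$$\|u\|^2+\|g-P_j(B)g\|^2=\Delta_j^2.$$

Set $\bar e^{\,j-1}=u+g$. The inequality $\|u\|\ge\Delta_j/2\ge1/n_j$ shows that the coordinates of $u$ are at least $2n_j^{-2}$. It also gives the second condition in (4.9) for $j-1$. The first condition follows by summing

$$\|\bar e^{\,j-1}\|^2\le\|\bar e^{\,j}\|^2+\Delta_j^2+Cn_{j+1}^{-2}.$$

After $B$ is divided by $n_j^{12}\mu_j$, the vector $\bar e^{\,j-1}$ satisfies the assumptions of Lemma 4.1 with block size $n_j$.

The final spectrum has $O(n_1)$ points and lies between $\vartheta^2$ and $\mu_0=N^5\prod_{j=1}^{k-2}n_j^{16}$. This gives the bounds on the order and the condition number. The first run starts with the error $\bar e^{\,0}$. The second starts with the same error, except that its coordinate at $\mu_0$ is $\tau_0\le\varepsilon$.

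*(b) The first $k-2$ iterations.* We claim that, for $0\le j\le k-2$, the error $e^j$ of either run satisfies

$$\|e^j-\bar e^{\,j}\|\le2^{-n_{j+1}}, \tag{4.10}$$

and that its coordinate at $\mu_j$ is off for $(\tau_j,n_{j+1})$ in the first run and on in the second. This holds for $j=0$.

We first show that the blocks already used do not interfere. Suppose that (4.10) holds and write $e^j=e+w$, where $w$ is the part on the eigenvalues above $\mu_j$. For $j=0$ we have $w=0$. For $j\ge1$ these eigenvalues are at least $n_j^{12}\mu_j$, while $\|Be\|\le\mu_j$. Theorem 2.1 therefore applies with $L=2^{n_{j+1}}$ and $v=0$. It shows that

$$\text{deleting }w\text{ changes }e^{j+1}\text{ by at most }C\,2^{-n_{j+1}/2}. \tag{4.11}$$

Assume the claim for $j-1$, where $1\le j\le k-2$. Lemma 4.1 and (4.11) give

$$\|e^j-\bar e^{\,j}\|\le\frac1{2n_j}+C\,2^{-n_j/2}\le2^{-n_{j+1}}.$$

Before this iteration, the coordinate at $\mu_j$ is between $0.9$ and $1.1$ times $6n_j^{16}\tau_j$. Afterwards its modulus is at most $14\tau_j/n_j+C2^{-n_j/2}$ in the first run, and at least $1.8\tau_j-C2^{-n_j/2}$ in the second. By (4.9) and $n_j\ge2^{n_{j+1}}$, the first bound is below $2^{-n_{j+1}/2}\tau_j$ and the second is above $\tau_j$. This proves the claim.

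*(c) The last two iterations.* Apply Lemma 4.5 and (4.11) to iteration $k-1$. The error $C2^{-N/2}$ in (4.11) is $o(1/N)$ even after multiplication by $|\Pi_W(\theta)|\le n^{3n}$. Hence the parts of the two new errors on $W\cup\Theta$ satisfy the assumptions of Lemma 4.4.

The other parts have norm at most $1/N$ and lie on eigenvalues at least $N$. By Theorem 2.1 with $L=N^{1/3}$, they change the result of iteration $k$ by $O(N^{-1/6})$. Thus

$$\|x_k-\tilde x_k\|\ge cn^{-1/2}-CN^{-1/6}\ge c\,n_k^{-1/2}.$$

Both final errors are nonzero, so all $k$ steps end on the boundary. □

Theorems 3.1 and 4.1 prove (1.2). The two runs just constructed are unchanged by sufficiently small positive inner tolerances, because no residual vanishes before the boundary is reached. The ratio of actual to predicted reduction equals one throughout. The separation is therefore not caused by any test in the algorithm taking different branches for the radius or for step acceptance.

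Finally, let $\log^*t$ be the least $j\ge0$ with $\log^{(j)}t\le1$. The number of iterations needed to raise a perturbation from $\varepsilon$ to $\delta$ is determined to within three.

**Corollary 4.1.** There is an absolute constant $\delta_0>0$ with the following property. For $0<\varepsilon<\delta\le\delta_0$, the least $k\ge1$ with $\Omega_k(\varepsilon)\ge\delta$ satisfies

$$-1\le k-\big(\log^*(1/\varepsilon)-\log^*(1/\delta)\big)\le2.$$

P r o o f. Put $t_0=1$, $t_{j+1}=2^{t_j}$, $p=\log^*(1/\varepsilon)$ and $q=\log^*(1/\delta)$. For $k<p$ we have $t_{p-k-1}<\log^{(k)}(1/\varepsilon)\le t_{p-k}$.

If $k\le p-q-2$, the iterated logarithm exceeds $t_{q+1}\ge2^{1/\delta}$, and (1.2) gives $\Omega_k(\varepsilon)<\delta$.

If $k=p-q+2$, it lies between $t_{q-3}$ and $t_{q-2}<\log(1/\delta)$. For small $\delta_0$ the bound (1.2) applies and gives $\Omega_k(\varepsilon)\ge c(\log1/\delta)^{-1/2}\ge\delta$. □
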